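\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Nonnegative Deconvolution of a Single Peak on Multidimensional Grids:\\
A Characterization of the Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $\ell_1$ deconvolution on a grid, one off-grid peak usually activates
several nodes. Koulouri, Heins and Burger gave a formal argument that, on
fine multidimensional grids, these nodes lie in convex position and enclose
no other node. We determine for which kernels this holds on all grids. For
nonnegative coefficients, dimension $d\ge2$ and kernels with a $C^3$
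autocorrelation $H$, it holds for every node set and every regularization
parameter if and only if $H$ is Gaussian. A Gaussian peak therefore
activates at most $2^d$ nodes of any lattice grid. Every other $H$ has a
counterexample with at most five nodes, and one on a square grid if $H$ is
radial and nonincreasing. If $H$ is positive, radial and not Gaussian, a
single noiseless peak can activate at least eight nodes of a rectangular
grid in the plane, and arbitrarily many when $d\ge3$. These counterexamples
use small regularization parameters. Without the sign constraint, the
Gaussian result for a noiseless peak of amplitude $\gamma$ holds on all
node sets exactly when the parameter $\lambda>0$ is at least
$\lambda_*\gamma H(0)$. The constant $\lambda_*\approx0.151$ is explicit
and independent of the dimension.
\end{abstract}

\section{Introduction}

\subsection{The active nodes of a single peak}
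Let $f=\gamma G(\cdot-\xi)$ be the blurred image of a point source with
amplitude $\gamma>0$ and location $\xi\in\R^d$. Given distinct nodes
$X=\{x_1,\dots,x_N\}$, one approximates the source by a measure
$\nu=\sum_kc_k\delta_{x_k}$ whose coefficients solve
\begin{equation}\label{eq:P}
 \min_{c\in\R^N}\ \frac12\Big\|\sum_{k}c_kG(\cdot-x_k)-f\Big\|_{L^2(\R^d)}^2
 +\lambda\|c\|_1. \tag{$P_\lambda$}
\end{equation}
We write $(P_\lambda^+)$ for the same problem under the constraint $c\ge0$,
which is natural when the sources are intensities. A node is \emph{active}
if its coefficient is nonzero. The solution depends on $G$ only through
$H=G*G$.

Koulouri, Heins and Burger \cite{KHB} based a superresolution method on the
shape of the active set. For $d=1$ and small spacing, their Theorem~III.2
says that only the one or two nodes next to $\xi$ are active. For $d\ge2$
they argue formally, by Taylor expansion about $\xi$ and with positive
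coefficients. They conclude that the active nodes lie on the boundary of a
convex set and enclose no further node. We give this property a name.

A set $S\subset X$ \emph{spans an empty polytope} if every node of $X$ in
$\conv S$ is a vertex of $\conv S$.

An expansion in the grid spacing does not cover all the grids on which the
method is run. The initial spacing in the adaptive experiments of
\cite{KHB} is comparable with the width of the kernel, and the later meshes
are irregular and fragmented. It is therefore natural to ask:
\begin{itemize}
\item For which kernels does the active set span an empty polytope on
every node set?
\item How many nodes of a regular grid can one peak activate?
\item When can the sign constraint be dropped?
\end{itemize}

\subsection{Related works}
Duval and Peyr\'e \cite{DP15,DPthin} described the support of the discrete
solution on thin one-dimensional grids under a nondegeneracy condition.
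Schiebinger, Robeva and Recht \cite{SRR} used Chebyshev systems to recover
positive Gaussian peaks on the line without separation. In higher
dimensions, Poon and Peyr\'e \cite{PP} studied support stability for the
gridless problem. Flinth, de~Gournay and Weiss \cite{FGW} proved
localization rates for an adaptive grid method, again under nondegeneracy.
None of these works describes the active set on a given multidimensional
grid of arbitrary width.

Apart from \cite{KHB}, the closest work comes from graph learning.
Shekkizhar and Ortega \cite{SO} use $(P_0^+)$, mainly with a Gaussian $H$,
to select the neighbours of a query point. They interpret the selection
through conditions on pairs of neighbours and through a polytope around the
query. That polytope is bounded by hyperplanes and differs from the convex
hull considered here. Mueller, Murphy and Tasissa \cite{MMT} obtain
Delaunay simplices as supports for a different objective, in which $\xi$
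itself is fitted and distant nodes are penalized. We know of no earlier
characterization of a kernel by its active sets.

Three ingredients of our proofs are classical. A mixture of translates of a
Gaussian, divided by that Gaussian, is a Laplace transform and hence
convex. The parity argument that bounds empty lattice polytopes is familiar
from the theorem of Doignon and Scarf \cite{Doi,Sca}. The equation
$g(2s)=g(s)^2$ is the one in P\'olya's characterization of the normal law
\cite{Pol}.

\subsection{Contributions}
Throughout, $G\in L^2$ is real and even, and $H\in C^3$.

\subsubsection{Theoretical}
\begin{itemize}
\item For Gaussian $H$, the active set of $(P_\lambda^+)$ spans an empty
polytope for all $d$, $X$, $\xi$ and $\lambda\ge0$. On a lattice grid it
has at most $2^d$ elements (Theorem~\ref{th:gauss}). For $(P_\lambda)$ with
$\lambda>0$, the empty polytope property holds for all $X$ and $\xi$ if and
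only if $\lambda\ge\lambda_*\gamma H(0)$ (Theorem~\ref{th:sign}).
\item For $d\ge2$, every non-Gaussian $H$ violates the property on at most
five nodes when $\lambda$ is small, with or without the sign constraint
(Theorem~\ref{th:five}). If $H$ is also radial and nonincreasing,
$(P_\lambda^+)$ violates it on a square grid (Theorem~\ref{th:square}).
\item Let $H$ be positive and radial. The supremum of the number of active
nodes of $(P_\lambda^+)$, over rectangular grids, $\xi$ and $\lambda$,
equals $2^d$ if $H$ is Gaussian. Otherwise it is at least $8$ for $d=2$ and
infinite for $d\ge3$ (Theorem~\ref{th:count}).
\end{itemize}

\subsubsection{Practical}
Theorem~\ref{th:gauss} tolerates noise and distant peaks whose contribution
is small compared with $\lambda$. For one noiseless isotropic Gaussian peak
on a planar rectangular grid, $(P_\lambda^+)$ activates only corners of the
cell containing the peak, whatever the spacing. This stronger statement is
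false in dimension $102$ (Proposition~\ref{pr:cell}).

\section{The discrete problem}

\subsection{Kernels and grids}
We normalize $H(0)=1$ and $\gamma=1$, so that $\lambda$ stands for
$\lambda/(\gamma H(0))$ from now on. Unless stated otherwise,
$f=G(\cdot-\xi)$.

The function $H$ is the characteristic function of a probability density
proportional to $|\hat G|^2$. This density has finite second moments
because $H\in C^2$. Hence $H$ and $\nabla H$ vanish at infinity, and
$\nabla^2H(0)$ is negative definite. A nonzero exponential sum vanishes
only on a null set, so the Gram matrix $(H(x_j-x_k))_{j,k}$ of distinct
points is positive definite. In particular $|H(x)|<1$ for $x\ne0$.

We call $H$ \emph{Gaussian} if $H(x)=\exp(-x^TQx/2)$ with $Q$ positive
definite. Linear changes of variables preserve lattices and empty
polytopes, so we may then take $Q=I$. For radial kernels we write
$H(x)=g(|x|^2)$, where $g\in C^1[0,\infty)$, $g(0)=1$ and $g'(0)<0$. The
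function
\begin{equation}\label{eq:psi}
 \psi(s)=g'(s)-g'(0)g(s)
\end{equation}
tends to zero at infinity. It vanishes identically exactly when $H$ is
Gaussian.

A \emph{lattice grid} is the intersection of a translated lattice with a
bounded convex set. A \emph{rectangular grid} is a product of $d$ finite
arithmetic progressions. It is a \emph{square grid} if the $d$ spacings are
equal.

\subsection{Optimality conditions}
Put $q=G*f-H*\nu$. For a single peak this is
\begin{equation}
 q(x)=H(x-\xi)-\sum_kc_kH(x-x_k).
\end{equation}
For $\lambda>0$, the optimality curve of \cite{KHB} is $q/\lambda-1$. A
vector $c\ge0$ solves $(P_\lambda^+)$ if and only if
\begin{equation}\label{eq:kkt}
 q(x_k)\le\lambda\ \text{ for all }k,\qquad
 q(x_k)=\lambda\ \text{ if }c_k>0 .
\end{equation}
For $(P_\lambda)$ the conditions are $|q(x_k)|\le\lambda$ for all $k$, and
$q(x_k)=\lambda\operatorname{sign}c_k$ if $c_k\neq0$.

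Since the Gram matrix is positive definite, both problems have unique
solutions. These depend continuously on $\lambda$, $\xi$ and the distinct
nodes. We use two consequences repeatedly. First, the solution inherits
every common symmetry of $H$, $X$ and $\xi$. Second, an active node stays
active under small changes of the parameters.

\section{Active sets for Gaussian kernels}
In this section $H(x)=e^{-|x|^2/2}$.

\subsection{Arbitrary node sets}
As in \cite[Section IV]{KHB}, we allow an additional term $\tilde f$ in the
data. The case of a single noiseless peak is $\tilde f=0$, $B=\R^d$.

\begin{thm}\label{th:gauss}
Let $X$ be finite, $\lambda\ge0$ and $f=G(\cdot-\xi)+\tilde f$ with
$\tilde f\in L^2$. Suppose that $E=G*\tilde f$ satisfies
\[
 |E|,\ |\nabla E|,\ \|\nabla^2E\|\le\lambda/3
\]
on a convex set $B$. If $S$ is the active set of $(P_\lambda^+)$, then
$S\cap B$ spans an empty polytope. If $X$ is a lattice grid, then
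$|S\cap B|\le2^d$.
\end{thm}

\begin{proof}
Take $\xi=0$, put $w_k=c_ke^{-|x_k|^2/2}$, and define
\begin{equation}\label{eq:F}
 F(x)=1+\frac{\lambda-q(x)}{H(x)}
 =\sum_kw_ke^{x\cdot x_k}+(\lambda-E(x))e^{|x|^2/2}.
\end{equation}
Condition \eqref{eq:kkt} says that $F\ge1$ on $X$ and $F=1$ on $S$.

Let $v$ be a unit vector and $s=v\cdot x$. The second derivative of the
last term of \eqref{eq:F} in direction $v$ is $e^{|x|^2/2}$ times
\[
 (\lambda-E)(1+s^2)-2s\,\partial_vE-\partial_v^2E
 \ \ge\ \tfrac\lambda3\,(2s^2-2|s|+1)\ \ge\ 0
\]
on $B$. So every term of $F$ is convex on $B$.

Suppose that a node $z\in\conv(S\cap B)$ is not a vertex. Write it as a
convex combination of vertices, two of which, $x_i\ne x_j$, have positive
weight. Since
$x_i\cdot(x_i-x_j)-x_j\cdot(x_i-x_j)>0$, one of the linear forms
$x\cdot x_i$ and $x\cdot x_j$ takes different values at $x_i$ and $x_j$.
Jensen's inequality is strict for the corresponding exponential in
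\eqref{eq:F}. Thus $F(z)<1$, a contradiction.

Among more than $2^d$ points of a translate of a lattice $\Lambda$, two are
congruent modulo $2\Lambda$. On a lattice grid their midpoint is a node,
and it is not a vertex.
\end{proof}

The hypothesis on $E$ is unchanged when $f$ and $\lambda$ are scaled
together, and every active node satisfies $G*f(x_k)>\lambda$. This gives a
bound for $L$ positive peaks. Suppose the hypothesis holds for the $l$th
peak on a convex set $B_l$, and $G*f\le\lambda$ outside
$B_1\cup\dots\cup B_L$. Then at most $2^dL$ nodes of a lattice grid are
active.

\subsection{Removing the sign constraint}
Define
\begin{equation}
 \ell(a,b)=\frac{e^{-a^2/2}(1-e^{-ab})}{1+e^{b^2/2}},\qquad
 \lambda_*=\max_{a,b\ge0}\ell(a,b).
\end{equation}
Numerically, $\lambda_*\approx0.151$, attained near $(a,b)=(0.80,1.02)$.

\begin{thm}\label{th:sign}
Let $d\ge1$. If $\lambda\ge\lambda_*$, then $(P_\lambda)$ and
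$(P_\lambda^+)$ have the same solution for all $X$ and $\xi$. If
$0<\lambda<\lambda_*$, there are three collinear nodes on which the
solution of $(P_\lambda)$ vanishes at the middle node and has opposite
signs at the outer ones.
\end{thm}

\begin{proof}
Take $\xi=0$ and let $\nu$ solve $(P_\lambda^+)$. For the first claim it
suffices to show $q\ge-\lambda$ on $\R^d$. This is clear if $\nu=0$.
Otherwise put $U=H*\nu$, fix $x$, and define, with sums over active nodes,
\[
 \pi_k=\frac{c_kH(x-x_k)}{U(x)},\qquad y=\sum_k\pi_kx_k,\qquad
 V=\sum_k\pi_k|x_k-y|^2 .
\]
The $\pi_k$ sum to one, and Jensen's inequality gives
\[
 \log\frac{U(x_j)}{U(x)}
 =\log\sum_k\pi_k\frac{H(x_j-x_k)}{H(x-x_k)}
 \ge\frac{|x-y|^2-|x_j-y|^2}{2}.
\]
We average this over $j$ with weights $\pi_j$. At active nodes
$U(x_j)=H(x_j)-\lambda>0$, and $u\mapsto\log(e^u-\lambda)$ is concave for
$u>\log\lambda$. Therefore
\[
 \log U(x)+\frac{|x-y|^2-V}{2}\le\sum_j\pi_j\log\big(H(x_j)-\lambda\big)
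 \le\log\big(e^{-(|y|^2+V)/2}-\lambda\big).
\]
It follows that
\[
 U(x)\le H(x-y)\big(H(y)-\lambda e^{V/2}\big)\le H(x-y)\big(H(y)-\lambda\big).
\]
With $a=|y|$ and $b=|x-y|$ we have $|x|\le a+b$, so
\begin{equation}\label{eq:onenode}
 q(x)+\lambda\ge e^{-(a+b)^2/2}-e^{-b^2/2}(e^{-a^2/2}-\lambda)+\lambda
 =(1+e^{-b^2/2})\big(\lambda-\ell(a,b)\big).
\end{equation}
This proves the first claim.

Now let $0<\lambda<\lambda_*=\ell(a,b)$ and $X=\{ae_1,(a+b)e_1\}$. The
measure $(e^{-a^2/2}-\lambda)\delta_{ae_1}$ is positive and gives equality
in \eqref{eq:onenode} at the second node, where therefore $q<-\lambda$. So
it solves $(P_\lambda^+)$ but not $(P_\lambda)$, and the solution of
$(P_\lambda)$ has a negative coefficient. It also has a positive one, since
otherwise its function $q$ would be positive everywhere. Thus $q$ takes the
values $\lambda$ and $-\lambda$ at the two nodes and has a zero between
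them. Adding a node at this zero does not change the solution.
\end{proof}

\subsection{Rectangular grids}
An empty polytope need not lie in one cell. The next result compares the
two notions. Its proof is in Appendix~\ref{ap:cell}.

\begin{prop}\label{pr:cell}
Let $X$ be a rectangular grid, let $\xi$ lie in a closed cell $C$, and let
$S$ be the active set of $(P_\lambda^+)$.
\begin{enumerate}
\item[(a)] If $\xi$ is interior to $C$ and $\lambda\ge0$ is small enough,
then $S$ consists of the $2^d$ corners of $C$.
\item[(b)] If $d=2$, then $S$ contains only corners of $C$, for every
$\lambda\ge0$.
\item[(c)] If $d=102$, there are $X$, $\lambda>0$ and an interior point
$\xi$ of $C$ such that $S\not\subset C$.
\end{enumerate}
\end{prop}

Part (a) shows that the bound $2^d$ in Theorem~\ref{th:gauss} is attained.

\section{Counterexamples for all other kernels}

\subsection{Arbitrary kernels}

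\begin{thm}\label{th:five}
Let $d\ge2$ and suppose that $H$ is not Gaussian. There are $\xi$ and
$\lambda_0>0$ with the following property. For each
$\lambda\in(0,\lambda_0)$ there is a set of at most five nodes on which
$(P_\lambda)$ and $(P_\lambda^+)$ have the same solution, and an inactive
node lies on the segment between two active ones.
\end{thm}

Together with Theorem~\ref{th:gauss}, this characterizes the Gaussian. The
proof rests on the following lemma, proved in Appendix~\ref{ap:ext}.

\begin{lem}\label{le:ext}
Let $d\ge2$. Let $\nu$ be a positive measure with finite support $Y$ such
that $q=H(\cdot-\xi)-H*\nu$ vanishes on $Y$. Suppose that $q$ is positive
at both ends of a segment and negative at some point of it. Then the
conclusion of Theorem~\ref{th:five} holds with $|Y|+3$ nodes.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{th:five}]
Assume that the hypothesis of Lemma~\ref{le:ext} is never met with
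$|Y|\le2$. We show that $H$ is Gaussian. After a linear change of
variables, $\nabla^2H(0)=-I$. Put
\[
 M(x)=\nabla^2H(x)+H(x)I .
\]
Two nodes will bound $M$ from below, and one node will bound it from above.

\emph{Step 1: $M(x)$ is positive semidefinite for all $x$.}
Fix a unit vector $v$ and put $m(x)=v^TM(x)v$. Take $\xi=0$ and
$Y=\{\pm\epsilon v\}$. Then $q$ vanishes on $Y$ if both coefficients equal
\[
 \frac{H(\epsilon v)}{1+H(2\epsilon v)}
 =\frac12+\frac{\epsilon^2}{4}+o(\epsilon^2).
\]
With this choice, locally uniformly in $x$,
\begin{equation}\label{eq:two}
 q(x)=-\tfrac12\epsilon^2m(x)+o(\epsilon^2).
\end{equation}

Write $H(tv)=\mathbb E\cos(tW)$, where the random variable $W$ has a
density and $\mathbb EW^2=1$. Then
$m(tv)=\mathbb E[(W^2-1)(1-\cos tW)]$. After division by $t^2$ the
integrand is at least $-1/2$, so Fatou's lemma gives
\[
 \liminf_{t\to0}\frac{m(tv)}{t^2}\ge\frac{\mathbb EW^4-1}{2}>0 .
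\]
Suppose that $m(x)<0$. Since $m$ is even and continuous, for small $t>0$ we
have $m(\pm x+tv)<0<m(tv)$. By \eqref{eq:two}, Lemma~\ref{le:ext} then
applies for small $\epsilon$, contrary to our assumption.

\emph{Step 2: if $H(\xi)>0$, $\nabla H(\xi)\neq0$ and
$v\perp\nabla H(\xi)$, then $v^TM(\xi)v\le0$.}
Take $\nu=H(\xi)\delta_0$. Then
\[
 q(x)=H(x-\xi)-H(\xi)H(x)
 =-x\cdot\nabla H(\xi)+\tfrac12x^TM(\xi)x+o(|x|^2).
\]
If $v^TM(\xi)v>0$, then $q(\pm tv)>0$ for some small $t$. Shift the segment
$[-tv,tv]$ slightly in the direction $\nabla H(\xi)$. The function $q$
stays positive at its ends and becomes negative at its midpoint. Again
Lemma~\ref{le:ext} would apply.

\emph{Step 3: integration.}
Let $\Omega$ be the component of $\{H>0\}$ containing $0$, and let
$\phi=\log H$ on $\Omega$. Where $\nabla\phi\ne0$, Steps 1 and 2 show that
$M$ is a multiple of $\nabla\phi\nabla\phi^T$. On this open set,
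\[
 \nabla^2\phi=-I+\alpha\,\nabla\phi\nabla\phi^T
\]
for a scalar function $\alpha$, which is $C^1$ because $H\in C^3$.

Fix a point $x_0$ of this set. Put $n=\nabla\phi(x_0)$ and choose a unit
vector $u\perp n$. Then $\partial_u\phi(x_0)=0$ and
$\partial_u^2\phi(x_0)=-1$. We compute one third derivative at $x_0$ in two
ways:
\[
 \partial_n(\partial_u^2\phi)=\partial_n\big[\alpha(\partial_u\phi)^2\big]=0,
 \qquad
 \partial_u(\partial_u\partial_n\phi)
 =\partial_u\big[\alpha\,\partial_u\phi\,\partial_n\phi\big]=-\alpha|n|^2 .
\]
Hence $\alpha=0$.

So $\nabla^2\phi=-I$ on the closure of $\{\nabla\phi\ne0\}$ in $\Omega$,
and $\nabla^2\phi=0$ on the rest of $\Omega$. Since $\Omega$ is connected
and $\nabla^2\phi(0)=-I$, continuity gives $\nabla^2\phi=-I$ throughout.
Thus $H=e^{-|x|^2/2}$ on $\Omega$. This function cannot vanish at a
boundary point, so $\Omega=\R^d$.
\end{proof}

\subsection{Radial kernels on square grids}
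For radial nonincreasing kernels, no irregular node set is needed. Say that
the active set \emph{straddles a node} if some node lies strictly between
two active nodes on the segment joining them. Such a set neither spans an
empty polytope nor lies in one cell.

\begin{thm}\label{th:square}
Let $d\ge2$, and let $H(x)=g(|x|^2)$ be non-Gaussian with $g$
nonincreasing. On each of the following grids, the active set of
$(P_\lambda^+)$ straddles a node for all $\xi$ in a nonempty open set and
all sufficiently small $\lambda\ge0$.
\begin{enumerate}
\item[(a)] The grids $h\{-n,\dots,n\}^d$, for all $n\ge1$ and all $h$ in a
nonempty open interval that depends only on $g$.
\item[(b)] If $\psi(b)<0$ for some $b$, the grids
$\big(h(\Z+\frac12)\times h\Z^{d-1}\big)\cap[-r,r]^d$, for any fixed
$r>\sqrt b$ and all sufficiently small $h$.
\end{enumerate}
\end{thm}

\begin{proof}
Active nodes persist under perturbation, so it is enough to treat
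$\lambda=0$ and one $\xi$.

(a) The function
\[
 R(s)=\frac{1-g(2s)}{1-g(s)^2}
\]
is $C^1$ on $(0,\infty)$ and tends to $1$ both as $s\to0$ and as
$s\to\infty$. If $R\equiv1$, then
$g(s)=g(2^{-k}s)^{2^k}\to e^{g'(0)s}$, which is excluded. So $R'>0$ on some
interval. For $s$ in this interval,
\[
 \kappa:=-g'(2s)+\frac{g'(s)g(s)(1-g(2s))}{1-g(s)^2}>0 .
\]
Let $h=\sqrt s$ and $\xi=te_1$. Suppose that, along a sequence
$t\downarrow0$, the active set straddles no node.

The solution is even in each of the last $d-1$ coordinates, so all active
nodes lie on the first axis. The solution tends to $\delta_0$, so $0$ is
active for small $t$. After passing to a subsequence,
$\nu=c_0\delta_0+a\delta_y$ with $a\ge0$ and a fixed $y\in\{\pm he_1\}$.
Eliminating $c_0$ by means of $q(0)=0$ gives
\[
 q(x)=-2t\,(x\cdot e_1)\,g'(|x|^2)-a\big[H(x-y)-g(s)H(x)\big]+O(t^2).
\]
Either $a=0$ or $q(y)=0$. Since $g'\le0$, this yields
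\[
 a\le\frac{-2th\,g'(s)}{1-g(s)^2}+O(t^2)\quad\text{if }y=he_1,
 \qquad a=O(t^2)\quad\text{if }y=-he_1 .
\]
Evaluate $q$ at the node $x=h(e_1+e_2)$. If $y=he_1$, the bracket equals
$g(s)(1-g(2s))\ge0$. If $y=-he_1$, we use $-g'(2s)\ge\kappa$. In both cases
$q(x)\ge2th\kappa-O(t^2)>0$, contradicting \eqref{eq:kkt}.

(b) Rescale so that $g'(0)=-1/2$, and take $\xi=0$. For small $h$ the
solution is nonzero, and it is even in each coordinate. If its support
straddles no node, the support is $\{\pm he_1/2\}$. Then \eqref{eq:two}
holds with $v=e_1$ and $\epsilon=h/2$. Since
$m(\sqrt b\,e_2)=2\psi(b)<0$, for small $h$ we get $q>0$ at the nodes near
$\sqrt b\,e_2$. This contradicts \eqref{eq:kkt}.
\end{proof}

The condition in (b) holds, for example, whenever $H$ has compact support,
because $\psi\ge0$ would imply $g(s)\ge e^{g'(0)s}$.

\section{Lower bounds on the number of active nodes}
One might hope that a kernel close to a Gaussian at least obeys a bound
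close to $2^d$. It does not. To rule out boundary effects, we say that a
rectangular grid has \emph{margin $n$} around $\xi$ if, in each of the $2d$
coordinate directions, it extends beyond $\xi$ by at least $n$ spacings and
by a length of at least $n$.

\begin{thm}\label{th:count}
Let $H$ be positive, radial and not Gaussian, and let $n\ge1$ be an
integer.
\begin{enumerate}
\item[(a)] If $d=2$, there are $\xi$ and a rectangular grid with margin $n$
on which $(P_0^+)$ has at least $8$ active nodes.
\item[(b)] If $d\ge3$, then for every $K$ there are $\xi$ and a rectangular
grid with margin $n$ on which $(P_0^+)$ has more than $K$ active nodes.
\end{enumerate}
On these grids the bounds persist for $(P_\lambda^+)$, for all nearby
$\xi$ and all sufficiently small $\lambda>0$.
\end{thm}

The proof is in Appendix~\ref{ap:count}. The idea of (b) is to refine the
grid within a family of parallel hyperplanes. The limiting problem is
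invariant under rotations about the normal through $\xi$. A solution with
finitely many atoms must then lie on that normal, and only the Gaussian
allows this for all positions of the hyperplanes.

\section{Discussion and future prospects}
The adaptive experiments of \cite{KHB} use a sum of two Gaussians of
different widths. Its autocorrelation is positive, radial, decreasing and
not Gaussian. Theorems~\ref{th:five}, \ref{th:square}(a) and~\ref{th:count}
therefore apply to it, however close the two widths are.

The counterexamples are qualitative. The grid is chosen first and $\lambda$
is then taken small, and the additional coefficients may be small as well.
In particular, they do not contradict the formal argument of \cite{KHB} for
fixed $\lambda>0$ and spacing tending to zero. They show that its
conclusion extends to all grids and parameters only in the Gaussian case.

Some questions remain open. We do not know whether the number $8$ in
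Theorem~\ref{th:count}(a) is optimal. The proof of
Theorem~\ref{th:count}(b) uses cells of unbounded aspect ratio, and we do
not know for which kernels square grids would suffice. Finally, the first
dimension in which a Gaussian peak can activate a node outside its cell
lies between $3$ and $102$.

\section{Conclusions}
For nonnegative deconvolution of one peak in dimension $d\ge2$, the
Gaussian is the only $C^3$ autocorrelation whose active sets always span
empty polytopes. Among positive radial autocorrelations, it is the only one
that never activates more than $2^d$ nodes of a rectangular grid. When
$d\ge3$, it is the only one of these with any bound that is independent of
the grid.

\appendix

\subsection{Proof of Proposition~\ref{pr:cell}}\label{ap:cell}
In (a) and (b) we take $\xi=0$ and use the convex function $F$ of
\eqref{eq:F} with $E=0$.

\begin{proof}[Proof of (a)]
Let $t_-<0<t_+$ be the endpoints of the $i$th side of $C$. Choose $w_\pm$
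so that $F_i(t)=w_-e^{tt_-}+w_+e^{tt_+}$ equals $1$ at $t_\pm$. The matrix
of this system has diagonal entries greater than $1$ and off-diagonal
entries in $(0,1)$, so $w_\pm>0$. By convexity, $F_i\ge1$ outside
$(t_-,t_+)$.

The product of the $F_i$ over the $d$ coordinates is the function $F$ of a
positive measure on all corners of $C$, with $\lambda=0$. It equals $1$ at
the corners and is at least $1$ at every node, so this measure is optimal.
For small $\lambda$ the corners stay active, and Theorem~\ref{th:gauss}
excludes further nodes.
\end{proof}

\begin{proof}[Proof of (b)]
Write $C=[s_0,s_1]\times[t_0,t_1]$ and $v_{ij}=(s_i,t_j)$. Let $\nu$ solve
$(P_\lambda^+)$ on the four corners. We show that $F\ge1$ at all nodes of
$X$, so that $\nu$ is also the solution on $X$. This is clear if $\nu=0$.
Up to symmetry, three cases remain.

\emph{Case 1: all active corners lie on the edge $t=t_0$.}
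We may assume $|s_0|\le|s_1|$. Then $v_{00}$ is active, because if only
$v_{10}$ were active, \eqref{eq:F} would give $F(v_{00})<F(v_{10})=1$.

Convexity gives $F(s,t_0)\ge1$ for $s\ge s_1$. The same bound holds for
$s\le s_0$. If $v_{10}$ is active, this follows from convexity, and
otherwise each term of $F$ is at least its value at $v_{00}$. In the same
way $F(s_0,t)\ge1$, by convexity for $t\ge t_1$ and term by term for
$t\le t_0$. Finally,
\[
 F(s,t)=F(s,t_0)\,e^{t_0(t-t_0)}
 +\lambda e^{(s^2+t_0^2)/2}\Big[e^{(t^2-t_0^2)/2}-e^{t_0(t-t_0)}\Big],
\]
and the bracket is nonnegative. Every node $(s,t)$ has $|s|\ge|s_0|$, so
$F(s,t)\ge F(s_0,t)\ge1$.

\emph{Case 2: exactly $v_{10}$ and $v_{01}$ are active.}
Let $c_1,c_2>0$ be their coefficients, and put
$\rho=H(v_{10}-v_{00})$ and $\sigma=H(v_{01}-v_{00})$. By \eqref{eq:kkt},
\begin{align*}
 H(v_{10})H(v_{01})&=(c_1+\rho\sigma c_2+\lambda)(\rho\sigma c_1+c_2+\lambda),\\
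 H(v_{00})H(v_{11})&\le(\rho c_1+\sigma c_2+\lambda)(\sigma c_1+\rho c_2+\lambda).
\end{align*}
The left sides are equal. The first right side exceeds the second by
\[
 c_1c_2(1-\rho^2)(1-\sigma^2)+\lambda(c_1+c_2)(1-\rho)(1-\sigma)>0 .
\]
So this case does not occur.

\emph{Case 3: $v_{00}$, $v_{10}$ and $v_{01}$ are active.}
Every node $z$ lies in the closed quadrant at some corner $v$ that points
away from $C$. The corner $v$ is a convex combination of $z$ and the two
corners adjacent to $v$, with positive weight on $z$. If those two corners
are active, $F(v)\ge1$ implies $F(z)\ge1$.

By symmetry, it remains to treat $v=v_{10}$ when $v_{11}$ is inactive.
Convexity along the edges gives $\partial_sF(v_{10})\ge0$ and
$\partial_tF(v_{00})\le0$. If $w$ is the weight of $v_{01}$ in
\eqref{eq:F}, then
\[
 \partial_tF(s,t_0)=t_0F(s,t_0)+(t_1-t_0)\,w\,e^{ss_0+t_0t_1}.
\]
Since $s_0\le0$, we obtain $\partial_tF(v_{10})\le\partial_tF(v_{00})\le0$.
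By convexity, $F\ge1$ on $\{s\ge s_1,\ t\le t_0\}$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\eta>0$ be small. The function $101\rho/(1+100\rho^2)$ equals $5.05$
at $\rho=1/10$, so we can choose $\rho\in(0,1/10)$ at which it equals
$5+0.48\eta^2$. Define $h>0$ and $\tau\in(0,h/2)$ by $e^{-h^2/2}=\rho$ and
$e^{h\tau-h^2/2}=1/4$. Set
\[
 C=[0,h]^{101}\times[0,\eta],\qquad \xi=(\tau,\dots,\tau,\eta/9),\qquad
 \lambda=\frac{H(\xi)}{16},
\]
\[
 \nu=\frac{3H(\xi)}{16(1+100\rho^2)}\sum_{i=1}^{101}\delta_{he_i}.
\]
Consider a point $(x',y)$, where $x'\in\{0,h\}^{101}$ has $k$ nonzero
entries. At this point the inequality $q\le\lambda$ reads
\[
 4^{-k}e^{y\eta/9}\le U_k+\tfrac1{16}e^{y^2/2},
\]
with $U_0=\frac{15}{16}+0.09\eta^2$, $U_1=\frac3{16}$ and $U_k>0$ for all
$k$.

For $k\ge2$ it holds at $y=0$ and $y=\eta$ because $4^{-k}\le1/16$. For the
other values of $k$ we compare coefficients of $\eta^2$. For $k=1$ it is an
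equality at $y=0$, and it holds at $y=\eta$ because
$\frac1{36}<\frac1{32}$. For $k=0$ it holds at $y=0$, and at $y=\eta$
because $\frac19<0.09+\frac1{32}$. So $\nu$ is the solution on the corners
of $C$.

The inequality fails for $k=0$ and $y=2\eta$, because
$\frac29>0.09+\frac18$. Let $X$ be any rectangular grid with cell $C$ that
contains $2\eta e_{102}$. A solution on $X$ supported in $C$ would equal
$\nu$, and $\nu$ violates \eqref{eq:kkt} at this node.
\end{proof}

\subsection{Proof of Lemma~\ref{le:ext}}\label{ap:ext}
\begin{proof}
Let $q(u)>0$, $q(v)>0$ and $q(z)<0$ with $z\in[u,v]$. Since $d\ge2$, after
a small translation of these three points we may assume that $[u,v]$ misses
$Y$. Let $u_0$ be the first zero of $q$ on the way from $u$ to $z$, and
$v_0$ the first zero on the way from $v$ to $z$.

For distinct $u',v'\notin Y$, let $\Sigma(u',v')$ be the Schur complement
of the $Y$ block in the Gram matrix of $Y\cup\{u',v'\}$. It is a positive
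definite $2\times2$ matrix that depends continuously on $u'$ and $v'$. Put
$\Sigma=\Sigma(u_0,v_0)$ and $w=(\Sigma_{11}^{-1/2},\Sigma_{22}^{-1/2})^T$.
Both $w$ and $\Sigma w$ have positive entries.

For small $\epsilon>0$, the intermediate value theorem provides
$u_\epsilon\in[u,u_0]$ and $v_\epsilon\in[v,v_0]$ with
\[
 \big(q(u_\epsilon),q(v_\epsilon)\big)^T=\epsilon\,\Sigma w .
\]
Since $u_0$ and $v_0$ are first zeros, $u_\epsilon\to u_0$ and
$v_\epsilon\to v_0$ as $\epsilon\to0$.

Consider the least squares solution on $Y'=Y\cup\{u_\epsilon,v_\epsilon\}$.
Because $q$ vanishes on $Y$, its coefficients at the two new nodes are
\[
 \epsilon\,\Sigma(u_\epsilon,v_\epsilon)^{-1}\Sigma w=\epsilon\,(w+o(1)),
\]
and its coefficients on $Y$ differ from those of $\nu$ by $O(\epsilon)$.
Fix $\epsilon$ so small that all coefficients are positive and the
associated function $q_0$ satisfies $q_0(z)<0$.

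For $\lambda>0$, determine coefficients on $Y'$ by requiring that the
associated function $q_\lambda$ equals $\lambda$ on $Y'$. For small
$\lambda$ they are still positive, and $q_\lambda(z)<0$. Hence $q_\lambda$
has a zero $z_\lambda$ strictly between $u_\epsilon$ and $z$. On
$X=Y'\cup\{z_\lambda\}$ these coefficients, extended by zero, satisfy the
optimality conditions of both $(P_\lambda)$ and $(P_\lambda^+)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:count}}\label{ap:count}
The last sentence of the theorem follows from continuity, so let
$\lambda=0$. Since $H>0$, the solution is nonzero, and every active node
satisfies
\begin{equation}\label{eq:cbound}
 c_k\le(H*\nu)(x_k)=H(x_k-\xi)\le1 .
\end{equation}
In each part we assume that the assertion fails and deduce that $H$ is
Gaussian.

\begin{proof}[Proof of (a)]
Take $\xi=0$ and the grids
\[
 \big\{\big((i+\tfrac12)h_1,(j+\tfrac12)h_2\big):-m\le i,j<m\big\},
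 \qquad m>n,\quad h_1,h_2\ge\frac n{m-1}.
\]
They have margin $n$. The two coordinate reflections split the nodes into
orbits of size four, and the solution is constant on orbits. By assumption
fewer than eight nodes are active, so exactly one orbit is active.

Fix $m$. The sets of parameters $(h_1,h_2)$ for which a given orbit of
indices is active are relatively open and disjoint. They cover a connected
set, so the same orbit is active for all parameters.

We claim that it consists of the corners $(\pm h_1/2,\pm h_2/2)$. Choose
$r$ such that $g(s)\le g(r^2)$ for all $s\ge r^2$, and so large that
$g(r^2)<1/4$ and $h_1=h_2=\sqrt2\,r$ is admissible. This is possible
because $g$ is positive and tends to zero. If another orbit were active,
its coefficient $c$ would be at most $g(r^2)$, by \eqref{eq:cbound}. At a
corner we would then have $q\ge g(r^2)-4c\,g(r^2)>0$, contradicting
\eqref{eq:kkt}. This proves the claim.

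Letting $m\to\infty$, we find that for all $h_1,h_2>0$ the measure on the
four corners with common coefficient
\[
 \frac{g((h_1^2+h_2^2)/4)}{1+g(h_1^2)+g(h_2^2)+g(h_1^2+h_2^2)}
\]
has $q\le0$ on the whole infinite grid. Put $h_1=2\sqrt a$, let $h_2\to0$,
and evaluate $q$ at nodes converging to $(\sqrt a,\sqrt b)$. This gives
\begin{equation}\label{eq:func}
 g(a+b)\big(1+g(4a)\big)\le g(a)\big(g(b)+g(4a+b)\big),\qquad a,b\ge0 .
\end{equation}
Equality holds when $a=0$ and when $b=0$. Differentiating \eqref{eq:func}
in $a$ at $a=0$, and in $b$ at $b=0$, yields respectively
\[
 \psi(b)\ge0,\qquad \psi(a)\big(1+g(4a)\big)\le g(a)\,\psi(4a),
\]
with $\psi$ as in \eqref{eq:psi}. Hence
$0\le\psi(a)\le\psi(4a)\le\dots\le\psi(4^ka)\to0$, and $H$ is Gaussian.
\end{proof}

\begin{proof}[Proof of (b)]
Assume that at most $K$ nodes are active for every $\xi$ and every
rectangular grid with margin $n$ around $\xi$.

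\emph{Step 1: passage to hyperplanes.}
Let $\xi=te_1$ and $Y=T\times\R^{d-1}$, in one of the two cases
\[
 T=\{0\},\ t\ge0,\qquad\text{or}\qquad T=\{-n-1,\dots,n+1\},\ 0<t<1 .
\]
There is a sequence of rectangular grids with margin $n$ such that every
point of $Y$ is a limit of nodes, and every cluster point of a sequence of
nodes lies in $Y$. To obtain it, let the last $d-1$ spacings tend to zero
and the extent in those directions tend to infinity. In the first case,
also let the first spacing tend to infinity.

The solutions have at most $K$ atoms, with coefficients bounded by
\eqref{eq:cbound}. Along a subsequence the number of atoms is constant,
each coefficient converges, and each atom either converges or escapes to
infinity. Since $H$ vanishes at infinity, the functions $q$ converge
locally uniformly. We obtain a finitely supported measure $\nu\ge0$ on $Y$
with
\begin{equation}\label{eq:limit}
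 q=H(\cdot-\xi)-H*\nu\le0\ \text{ on }Y,\qquad
 q=0\ \text{ on }\operatorname{supp}\nu .
\end{equation}
There is only one such measure. Indeed, if $\nu'$ is another, with function
$q'$, then
\[
 \|G*(\nu-\nu')\|^2=\int(q'-q)\,d(\nu-\nu')
 =\int q'\,d\nu+\int q\,d\nu'\le0 .
\]
Hence $\nu$ is invariant under orthogonal maps of the last $d-1$
coordinates. Since $d-1\ge2$, every point off the first axis has an
infinite orbit. So $\nu$ is supported on the first axis.

\emph{Step 2: one hyperplane.}
For $T=\{0\}$ and $t=\sqrt a$, \eqref{eq:limit} forces $\nu=g(a)\delta_0$.
The inequality $q\le0$ on $Y$ becomes
\begin{equation}\label{eq:sub}
 D(a,b):=g(a)g(b)-g(a+b)\ge0,\qquad a,b\ge0 .
\end{equation}
Differentiating at $b=0$ gives $g'(a)\le g'(0)g(a)<0$.

\emph{Step 3: several hyperplanes.}
In the second case $\nu=\sum_{j\in T}c_j\delta_{je_1}$. This measure solves
$(P_0^+)$ on the finite set $Te_1$, so $c_0\to1$ as $t\to0$. In particular
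$q(0)=0$ for small $t$. For every $b\ge0$ we then have
\[
 0\ge q(\sqrt b\,e_2)-g(b)q(0)=-D(t^2,b)+\sum_{j\ne0}c_jD(j^2,b).
\]
All terms of the sum are nonnegative by \eqref{eq:sub}, and
$D(t^2,b)=O(t^2)$ for fixed $b$.

Suppose that $D(j^2,\cdot)\not\equiv0$ for each nonzero $j\in T$. Then
$c_j=O(t^2)$ for these $j$, and $q(0)=0$ gives $c_0=1+O(t^2)$. Consequently
\[
 q(e_1)=g((1-t)^2)-g(1)+O(t^2)=-2t\,g'(1)+O(t^2)>0
\]
for small $t$, contradicting \eqref{eq:limit}. So $D(a,\cdot)\equiv0$ for
some $a>0$.

\emph{Step 4: conclusion.}
The $C^1$ function $p(s)=\log g(s)-(s/a)\log g(a)$ has period $a$ and
satisfies $p(0)=0$. It is subadditive by \eqref{eq:sub}. Since $p$ is
bounded, $p(s)\ge p(ks)/k\to0$, so $p\ge0$. Thus $a$ is an interior minimum
of $p$, and $p'(0)=p'(a)=0$. Subadditivity now gives $p'(s)\le p'(0)=0$ for
all $s$. Hence $p\equiv0$, and $H$ is Gaussian.
\end{proof}

\end{document}
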